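\documentclass[a4paper]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathsf{err}}
\newcommand{\dis}{\mathsf{dis}}
\newcommand{\EM}{\mathsf{EM}}
\newcommand{\npub}{n_{\mathsf{pub}}}
\newcommand{\nprv}{n_{\mathsf{priv}}}

\title{Short Proofs for Private Learning with Access to Public Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

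\begin{abstract}
A semi-private learner receives a private sample and a public sample, and has to
protect only the first. Alon, Bassily and Moran proved that about $d/\alpha$
unlabeled public examples and $d/\alpha^2$ private examples suffice to learn a
class of VC dimension $d$ with excess error $\alpha$. We give a one-page proof of
this theorem, for the same algorithm and with the same bounds, that assumes only
Sauer's lemma. One count of subsets replaces the $\alpha$-net theorem, and one
exponential moment replaces the usual analysis of private learning of finite
classes.

We also give short proofs of their $\Omega(1/\alpha)$ lower bound on the public
sample size and of their dichotomy for pure privacy. The original lower bound
cites the impossibility of privately learning classes of infinite Littlestone
dimension. We derive that result too, from Ramsey's theorem and a variance
calculation.
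\end{abstract}

\section{Introduction}

This paper concerns \emph{semi-private learning}, a model due to Beimel, Nissim
and Stemmer~\cite{BNS13a}. The learner sees two samples from one unknown
distribution. The first is labeled and sensitive, and the output must be
differentially private (DP) as a function of it. The second may be used freely,
and may come with or without labels.

The model matters because privacy alone can rule out learning altogether, as it
does for thresholds on the real line~\cite{ALMM19}. Alon, Bassily and
Moran~\cite{ABM19} determined, up to a logarithmic factor in the dependence on the
excess error, how much public data removes this obstacle. Their proofs are
reductions to several substantial theorems. Our aim is to give arguments that are
short with those theorems' work included. We take two facts from the literature:
Sauer's lemma for the upper bound, and Ramsey's theorem for the lower bound.

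\subsection*{Main Results}

We reprove the three results of~\cite{ABM19}. The first is the main theorem, and
its proof can be read on its own.

\begin{enumerate}[leftmargin=*]
\item \textbf{Upper bound (Theorem~\ref{thm:upper}):} A class of VC dimension $d$
has an agnostic learner with excess error $\alpha$ that satisfies pure DP and uses
about $d/\alpha^2$ private examples and $d/\alpha$ unlabeled public examples.

\item \textbf{Lower bound (Theorem~\ref{thm:lower}):} If the Littlestone dimension
is infinite, then the sample sizes of an $(\eps,\delta)$-semi-private learner
satisfy $\npub+\delta\,\nprv\ge 1/(64\alpha)$, whatever $\eps$ is. For negligible
$\delta$ this is the bound $\npub=\Omega(1/\alpha)$ of~\cite{ABM19}.

\item \textbf{Dichotomy (Theorem~\ref{thm:dich}):} Under pure DP, a class needs
either no public examples or $\Omega(1/\alpha)$ of them.
\end{enumerate}

\subsubsection*{Techniques}

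\noindent\textbf{Upper bound:} The algorithm keeps one hypothesis for each
labeling of the $m$ public points and chooses among them privately. Consider the
kept hypothesis that labels the public points as a near-optimal $h^*$ does. The
$k$th moment of its distance from $h^*$ is the probability that it differs from
$h^*$ on all of $k$ new points. When this happens, its labeling of the $m+k$ points
reveals which $k$ were new. So the moment is at most the number of labelings
divided by $\binom{m+k}{k}$. For the private choice, we bound the probability of
each bad output by a ratio of two weights, whose expectation factors over the
examples.

The original proof passes to the class of symmetric differences, applies the
double-sampling theorem, and solves an implicit inequality for the sample size. It
then invokes the finite-class learner of~\cite{KLNRS08}, whose analysis combines
uniform convergence with a utility bound for the exponential mechanism. The two
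calculations above replace all of these steps. The only tail bound they need is
Markov's inequality.

\smallskip\noindent\textbf{Lower bounds:} As in~\cite{ABM19}, we make the public
sample useless by diluting the distribution with noise. We then run the resulting
private learner on a random branch of a Littlestone tree. Beyond its deepest
training example the learner errs with probability exactly $1/2$. On a suitable set
of levels, its error rate changes by at most about $\delta$ across each training
example, so the rate is close to $1/2$ throughout.

\subsubsection*{Related Work}

The algorithm we analyze is that of~\cite{BNS13a,ABM19}. The simplest earlier
analysis we know is by Hopkins, Kane, Lovett and Mahajan~\cite{HKLM24}. They
observed that one needs to approximate only one fixed hypothesis, not the whole
class, and we use this observation. Their argument is a reduction that takes a
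realizable PAC bound as given and then applies the private learner for finite
classes. The PAC bound still has to be supplied, either by double
sampling~\cite{VC71,BEHW89} or by the analysis of an optimal learner (see
\cite{RZ26,HS26} for recent ones). An optimal learner also removes the factor
$\log(1/\alpha)$ from the public sample size. We prove the theorem as stated
in~\cite{ABM19}, with that factor.

Our simplification lies in the two ingredients that this reduction leaves in
place. Lemma~\ref{lem:moment} rests on exchangeability, as do double sampling and
leave-one-out arguments~\cite{HLW94}. Unlike double sampling, it needs no estimate
of how many of the new points are misclassified. We do not know an earlier
statement of the lemma, but it has close relatives. Campi and Garatti~\cite{CG08}
compute moments of the violation probability of a random convex program by
counting subsets. Hanneke and Shaeiri~\cite{HS26} count subsamples against error
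patterns to obtain a leave-one-out bound for bagging, and pass to high probability
by a martingale argument. Lemma~\ref{lem:select} is essentially the guarantee
of~\cite{MT07,KLNRS08}. Its proof is a simple case of the exponential-moment method
for Gibbs estimators (see, e.g.,~\cite{Zha06}).

Alon, Livni, Malliaris and Moran~\cite{ALMM19} proved that private learning
requires finite Littlestone dimension, and our use of Ramsey's theorem to make a
learner's behavior depend only on order follows theirs. Their proof also uses a
theorem of Shelah to extract thresholds, a reduction to empirical learning, and a
binary search over repeated runs of the learner. Fioravanti et al.~\cite{FHMST24}
avoid thresholds by developing Ramsey theorems for trees. Dharangutte and
Sanyal~\cite{DS26} replace the binary search by Hilbert's inequality, and already
reach $\delta$ of order $1/n$. These three papers give quantitative $\log^*$
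bounds, which are not needed here. Random branches appear in the lower bounds
of~\cite{BHMvHY21}, and our variance calculation is the one familiar from de
Finetti-type theorems for spreadable sequences~\cite{RN57}.

For the dichotomy, \cite{ABM19} cite private boosting and a private
realizable-to-agnostic reduction. We instead follow the probabilistic
representation approach of~\cite{BNS13b} and boost without data, by the standard
reweighting argument~\cite{FS97}.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Notation}

Write $[n]=\{1,\dots,n\}$. Inside $O(\cdot)$, logarithms are taken to be at least
$1$. A hypothesis is a function $h:\cX\to\{0,1\}$, and $\cH$ is a nonempty class of
hypotheses. As usual, we assume that all sets and selection rules that occur are
measurable.

\smallskip\noindent\textbf{Error and disagreement:} For a distribution $\cD$ on
$\cX\times\{0,1\}$ with marginal $\cD_\cX$, let
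\[
\err(h;\cD)=\PP_{(x,y)\sim\cD}[h(x)\ne y],\qquad
\dis(g,h)=\PP_{x\sim\cD_\cX}[g(x)\ne h(x)].
\]
We omit $\cD$ when it is clear. Note that $\err(g)\le\err(h)+\dis(g,h)$. We call
$\cD$ \emph{realizable} if some member of $\cH$ has error zero on it.

\smallskip\noindent\textbf{Labelings:} Let $\Pi(N)$ be the largest number of
vectors $(h(x_1),\dots,h(x_N))$, $h\in\cH$, over all $x_1,\dots,x_N\in\cX$, with
repetitions allowed. The VC dimension of $\cH$ is the largest $d$ with
$\Pi(d)=2^d$.

\subsection*{Definitions}

\begin{defn}[Differential privacy~\cite{DMNS06,DKMMN06}]
A randomized algorithm $\cA$ is $(\eps,\delta)$-DP if
$\PP[\cA(S)\in O]\le e^\eps\,\PP[\cA(S')\in O]+\delta$ for every event $O$ and all
samples $S,S'$ that differ in one position. The case $\delta=0$ is called
\emph{pure}.
\end{defn}

\begin{defn}[Semi-private learner~\cite{BNS13a,ABM19}]
Let $\cA$ take a private sample of size $\nprv$ and a public sample of size $\npub$
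and return a hypothesis $\hat h$, not necessarily in $\cH$. It is an
$(\alpha,\beta,\eps,\delta)$-semi-private learner for $\cH$ if:
\begin{enumerate}
\item for every $\cD$, when all examples are drawn independently from $\cD$, we have
$\err(\hat h)\le\inf_{h\in\cH}\err(h)+\alpha$ with probability at least $1-\beta$;
\item for each fixed public sample, $\cA$ is $(\eps,\delta)$-DP in the private
sample.
\end{enumerate}
The class is \emph{pure privately learnable} if for all $\alpha,\beta\in(0,1)$ it
has such a learner with $\eps=0.1$, $\delta=0$ and $\npub=0$.
\end{defn}

\begin{defn}[Littlestone dimension~\cite{Lit88}]
A tree of depth $N$ assigns a point of $\cX$ to each binary string of length less
than $N$. A branch $y\in\{0,1\}^N$ has the example $(x_j,y_j)$ at level $j\in[N]$,
where $x_j$ is the point assigned to $(y_1,\dots,y_{j-1})$. The tree is
\emph{shattered} if the examples of each branch are consistent with some
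$h\in\cH$. The Littlestone dimension is infinite if there are shattered trees of
every depth.
\end{defn}

These are the two results we use without proof.

\begin{lem}[Sauer~\cite{Sau72}]
If $\cH$ has VC dimension $d$, then $\Pi(N)\le\sum_{i\le d}\binom Ni$.
\end{lem}

\begin{thm}[Ramsey~\cite{Ram30}]
For all positive integers $s,c,M$ there is an $N$ such that, however the
$s$-element subsets of $[N]$ are colored with $c$ colors, some $M$-element set has
all its $s$-element subsets of one color.
\end{thm}

\section{Upper Bound}\label{sec:upper}

This section proves the main theorem of~\cite{ABM19}.

\begin{thm}[Upper bound]\label{thm:upper}
Let $\cH$ have VC dimension $d$, and let $\alpha,\beta\in(0,1)$ and $\eps>0$. Then
Algorithm~\ref{alg}, which uses no public labels, is an
$(\alpha,\beta,\eps,0)$-semi-private learner for $\cH$ with
\begin{align*}
\nprv&=O\left(\bigl(d\log(1/\alpha)+\log(1/\beta)\bigr)
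        \max\Bigl(\frac1{\alpha^2},\frac1{\eps\alpha}\Bigr)\right),\\
\npub&=O\left(\frac{d\log(1/\alpha)+\log(1/\beta)}{\alpha}\right).
\end{align*}
\end{thm}

\noindent\textbf{Proof overview.} The algorithm builds a finite list from the public
points and applies the exponential mechanism~\cite{MT07} to it. For a finite set
$\cG$ of hypotheses and a labeled sample $S$, this mechanism, written
$\EM_\eps(\cG,S)$, returns $h\in\cG$ with probability proportional to
\[
w_S(h)=\exp\Bigl(-\frac\eps2\cdot\#\{\text{mistakes of $h$ on $S$}\}\Bigr).
\]
Lemma~\ref{lem:moment} will show that the list has a good member, and
Lemma~\ref{lem:select} that the output is nearly as good as that member.

\begin{algorithm}[H]
\caption{The semi-private learner of~\cite{BNS13a,ABM19}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A private labeled sample $S$ and a public unlabeled sample $T$.
\STATE For each labeling of $T$ attained in $\cH$, choose one $h\in\cH$ attaining
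it. Call the set of chosen hypotheses $\cG_T$.
\RETURN $\EM_\eps(\cG_T,S)$.
\end{algorithmic}
\end{algorithm}

\begin{lem}[Moments by counting]\label{lem:moment}
Fix $h^*\in\cH$. For each $T\in\cX^m$, let $g_T\in\cH$ agree with $h^*$ on $T$.
Then for every integer $k\ge1$,
\[
\E_{T\sim\cD_\cX^m}\bigl[\dis(g_T,h^*)^k\bigr]\le\Pi(m+k)\Big/\binom{m+k}{k}.
\]
\end{lem}

\begin{proof}
Draw $x_1,\dots,x_{m+k}$ independently from $\cD_\cX$. For a $k$-element set
$I\subseteq[m+k]$, let $T(I)$ be the sequence left after deleting the positions in
$I$. Call $I$ \emph{missed} if $g_{T(I)}(x_i)\ne h^*(x_i)$ for all $i\in I$. By
independence, each $I$ is missed with probability exactly $\E[\dis(g_T,h^*)^k]$.

If $I$ is missed, then $I=\{i\in[m+k]:g_{T(I)}(x_i)\ne h^*(x_i)\}$, since
$g_{T(I)}$ agrees with $h^*$ at the other positions. Distinct missed sets therefore
give distinct labelings of $x_1,\dots,x_{m+k}$ by members of $\cH$. So at most
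$\Pi(m+k)$ sets are missed. Taking expectations proves the lemma.
\end{proof}

\begin{lem}[Private selection]\label{lem:select}
The mechanism $\EM_\eps(\cG,\cdot)$ is $(\eps,0)$-DP. Moreover, let $g\in\cG$,
$\alpha\in(0,1)$ and $\lambda=\min(\alpha/4,\eps/2)$. If $S\sim\cD^n$, then the
output $\hat h$ satisfies
\[
\PP\bigl[\err(\hat h)>\err(g)+\alpha/2\bigr]\le|\cG|\,e^{-n\lambda\alpha/4}.
\]
\end{lem}

\begin{proof}
Changing one example changes each weight, and hence also their sum, by a factor of
at most $e^{\eps/2}$. This gives privacy.

Fix $h\in\cG$ with $\err(h)>\err(g)+\alpha/2$. The variables
$\Delta_i=\ind[h(x_i)\ne y_i]-\ind[g(x_i)\ne y_i]$ are i.i.d., lie in $[-1,1]$, and
have mean above $\alpha/2$. Given $S$, the probability of returning $h$ is at most
\[
\min\bigl(1,\,w_S(h)/w_S(g)\bigr)
=\min\bigl(1,\,e^{-(\eps/2)\sum_i\Delta_i}\bigr)\le e^{-\lambda\sum_i\Delta_i}.
\]
Average over $S$ and use $e^{-u}\le1-u+u^2$ for $|u|\le1$:
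\[
\PP[\hat h=h]\le\bigl(\E\,e^{-\lambda\Delta_1}\bigr)^n
\le(1-\lambda\alpha/2+\lambda^2)^n\le e^{-n\lambda\alpha/4}.
\]
Now sum over all such $h$.
\end{proof}

\subsection*{Proof of the Upper Bound (Theorem~\ref{thm:upper})}

The list $\cG_T$ does not depend on $S$, so Lemma~\ref{lem:select} gives privacy.
With $\lambda$ as in that lemma, set
\[
r=\lceil4e^3/\alpha\rceil,\qquad k=\lceil d\ln r+\ln(2/\beta)\rceil,\qquad
\npub=rk-k,\qquad\nprv=\lceil12k/(\lambda\alpha)\rceil.
\]
These sample sizes are of the stated order. By Sauer's lemma and the binomial
theorem,
\[
|\cG_T|\le\Pi(rk)\le\sum_{i\le d}\binom{rk}{i}r^{d-i}
\le r^d(1+1/r)^{rk}\le e^{2k}.
\]

Fix $h^*\in\cH$ with $\err(h^*)\le\inf_{h\in\cH}\err(h)+\alpha/4$, and let $g_T$ be
the member of $\cG_T$ that agrees with $h^*$ on $T$. Markov's inequality,
Lemma~\ref{lem:moment} and $\binom{rk}{k}\ge r^k$ give
\[
\PP\bigl[\dis(g_T,h^*)>\alpha/4\bigr]\le(4/\alpha)^k\,e^{2k}\,r^{-k}\le e^{-k}.
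\]
Lemma~\ref{lem:select}, applied for each fixed $T$, gives
\[
\PP\bigl[\err(\hat h)>\err(g_T)+\alpha/2\bigr]\le e^{2k}e^{-3k}=e^{-k}.
\]
With probability at least $1-2e^{-k}\ge1-\beta$ neither event occurs, and then
$\err(\hat h)\le\err(h^*)+3\alpha/4\le\inf_{h\in\cH}\err(h)+\alpha$. \qed

\section{Lower Bound}\label{sec:lower}

We turn to the two limitations proved in~\cite{ABM19}. Both allow labeled public
examples and improper learners.

\begin{thm}[Infinite Littlestone dimension]\label{thm:lower}
Let $\cH$ have infinite Littlestone dimension, and let $0<\alpha\le1/8$, $\eps>0$
and $\delta\ge0$. Every $(\alpha,\frac14,\eps,\delta)$-semi-private learner for
$\cH$ satisfies
\[
\npub+\delta\,\nprv\ge\frac1{64\alpha}.
\]
In particular, $\npub=\Omega(1/\alpha)$ when $\delta=O(1/\nprv)$, and so when
$\delta$ is negligible in $\nprv$.
\end{thm}

\begin{thm}[Dichotomy for pure privacy]\label{thm:dich}
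For each class $\cH$, one and only one of the following holds.
\begin{enumerate}
\item $\cH$ is pure privately learnable.
\item For all $0<\alpha\le1/8$ and $\eps>0$, every
$(\alpha,\frac14,\eps,0)$-semi-private learner for $\cH$ has $\npub>1/(64\alpha)$.
\end{enumerate}
\end{thm}

\noindent\textbf{Proof overview.} Lemma~\ref{lem:reduce} turns a learner with few
public examples into a private learner with constant error. Under pure privacy we
boost that learner to get Theorem~\ref{thm:dich}. For Theorem~\ref{thm:lower} we
compare it with the following form of the impossibility theorem of~\cite{ALMM19}.

The idea of its proof is this. Take two blocks of levels separated by one training
example, and move that example away. The two blocks now look alike, so the
learner's error rates on them nearly coincide with high probability. By privacy,
this remains true when the example is put back, up to an additional failure
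probability of about $\delta$.

\begin{thm}[No private learner]\label{thm:imposs}
Let $\cH$ have infinite Littlestone dimension, and let $\cB$ be an
$(\eps,\delta)$-DP algorithm that maps $n$ examples to a hypothesis. Then
\[
\sup_{\cD\text{ realizable}}\ \E_{S\sim\cD^n,\,\cB}\bigl[\err(\cB(S);\cD)\bigr]
\ge\frac12-n\delta.
\]
\end{thm}

\begin{proof}
Fix a positive integer $L$, and take a shattered tree whose depth $N$ is large in
terms of $n$ and $L$. For $I\in[N]^n$, let $\E_I$ denote expectation in the
following experiment: choose a uniformly random branch, and run $\cB$ on its
examples at the levels listed in $I$. Let $Z_j$ be the indicator that the output
errs on the example $(x_j,y_j)$ at level $j$. If $j$ exceeds every entry of $I$,
then $y_j$ is a fair bit independent of the output and $x_j$, so $\E_IZ_j=1/2$.

\smallskip\noindent\emph{Choosing the levels.} Two tuples have the same \emph{order
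type} if a strictly increasing map takes one to the other. Color each
$(I,j,j')\in[N]^{n+2}$ by $\lfloor L\cdot\E_I[Z_jZ_{j'}]\rfloor$. A tuple of a
given order type is determined by its set of entries. So Ramsey's theorem, applied
once for each order type, gives $K\subseteq[N]$ of size $(n+1)(L+1)$ such that
\begin{equation}\label{eq:homog}
\text{$\E_I[Z_jZ_{j'}]$ varies by at most $1/L$ over the tuples in $K^{n+2}$ of
any one order type.}
\end{equation}
The case $j=j'$ gives the same for $\E_IZ_j$. Split $K$, in increasing order, into
single levels $i_t$ and blocks $J_t$ of $L$ levels:
\[
i_0<J_0<i_1<J_1<\dots<i_n<J_n.
\]
Let $R_t=\frac1L\sum_{j\in J_t}Z_j$, and let $I$ list $i_1,\dots,i_n$ in any order.

\smallskip\noindent\emph{Crossing one example.} Fix $t\in[n]$, let
$J=J_{t-1}\cup J_t$, and obtain $I'$ from $I$ by replacing $i_t$ with $i_0$. No
entry of $I'$ lies between $\min J$ and $\max J$. By~\eqref{eq:homog}, there is thus
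a $c\in[0,1]$ such that $\E_{I'}[Z_jZ_{j'}]$ is within $1/L$ of $c$ for all distinct
$j,j'\in J$. Put $\sigma_j=1$ on $J_t$ and $\sigma_j=-1$ on $J_{t-1}$. These signs
sum to zero, so
\[
\E_{I'}(R_t-R_{t-1})^2
=\frac1{L^2}\sum_{j,j'\in J}\sigma_j\sigma_{j'}\bigl(\E_{I'}[Z_jZ_{j'}]-c\bigr)
\le\frac{2L+4L^2/L}{L^2}=\frac6L,
\]
where $2L$ accounts for the diagonal terms. On each fixed branch, the samples given
by $I$ and $I'$ differ in at most one position. Apply privacy to the event
$|R_t-R_{t-1}|>u$, integrate over $u\in[0,1]$, and average over the branch:
\[
\E_I|R_t-R_{t-1}|\le e^\eps\,\E_{I'}|R_t-R_{t-1}|+\delta
\le e^\eps\sqrt{6/L}+\delta=:\eta.
\]
Since $\E_IR_n=1/2$, it follows that $\E_IR_t\ge1/2-n\eta$ for all $0\le t\le n$.

\smallskip\noindent\emph{Averaging.} Consider a tuple $(U,j)\in K^n\times K$ with
distinct entries. For a suitable ordering $I$ and a suitable $t$, it has the order
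type of $(I,j')$ for every $j'\in J_t$. Hence $\E_UZ_j\ge1/2-n\eta-1/L$
by~\eqref{eq:homog}. A uniformly random $(U,j)$ has a repeated entry with
probability at most $\binom{n+1}2/|K|\le n/L$. So the mean of $\E_UZ_j$ over all of
$K^n\times K$ is at least $1/2-n\eta-(n+1)/L$.

For a branch $y$, let $\cD_y$ be the law of $(x_j,y_j)$ for uniform $j\in K$. It is
realizable because the tree is shattered. The mean just bounded is the expected
error of $\cB$ under $\cD_y$, averaged over $y$, so the same bound holds for some
$\cD_y$. As $L\to\infty$, the bound tends to $1/2-n\delta$.
\end{proof}

The next lemma uses the construction of~\cite{ABM19}. We keep the private sample
size unchanged, which makes their Chernoff bound unnecessary, and we record the
standard gain in $\delta$ from subsampling.

\begin{lem}[Removing the public sample]\label{lem:reduce}
Let $\cA$ be an $(\alpha,\frac14,\eps,\delta)$-semi-private learner for $\cH$ with
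$0<\alpha\le1/8$. There is an $(\eps,8\alpha\delta)$-DP algorithm $\cB$ such that,
for every realizable $\cD$ and $S\sim\cD^{\nprv}$,
\[
\PP\bigl[\err(\cB(S);\cD)>1/8\bigr]\le1/4+8\alpha\,\npub.
\]
\end{lem}

\begin{proof}
Let $p=8\alpha$, and let $\cD_0$ be the law of one fixed point with a uniformly
random label. The algorithm $\cB$ keeps each example of $S$ independently with
probability $p$, and otherwise replaces it by a draw from $\cD_0$. It runs $\cA$ on
the result, with a public sample drawn from $\cD_0^{\npub}$.

Take two inputs that differ in one position, and condition on the choices $\cB$
makes before calling $\cA$. If that position is replaced, the two inputs to $\cA$
are equal. Otherwise, which happens with probability $p$, they differ in one private
example. Averaging shows that $\cB$ is $(\eps,p\delta)$-DP.

Let $\cD_p=p\cD+(1-p)\cD_0$. Every hypothesis has
$\err(h;\cD_p)=p\cdot\err(h;\cD)+(1-p)/2$. As $\cD$ is realizable, excess error at
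most $\alpha$ under $\cD_p$ means error at most $1/8$ under $\cD$. The private sample
given to $\cA$ has law $\cD_p^{\nprv}$. The public sample is independent of it, and
its law is within total variation distance $p\,\npub$ of $\cD_p^{\npub}$. So the
failure probability is at most $1/4+p\,\npub$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:lower}}

The algorithm $\cB$ of Lemma~\ref{lem:reduce} has expected error at most
$\frac18+\frac14+8\alpha\npub$ on every realizable distribution. By
Theorem~\ref{thm:imposs}, this quantity is at least $\frac12-8\alpha\delta\nprv$.
Thus $8\alpha(\npub+\delta\nprv)\ge\frac18$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:dich}}

Item~1 supplies learners with $\npub=0$, so it excludes item~2. Suppose that item~2
fails. Lemma~\ref{lem:reduce} then gives an $(\eps,0)$-DP algorithm $\cB$, on some
number $n$ of examples, that has error at most $1/8$ with probability at least $1/2$
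on every realizable distribution. Let $Q$ be its output law on one fixed sample. Any
other sample differs from this one in at most $n$ positions, so
\begin{equation}\label{eq:weak}
\PP_{h\sim Q}\bigl[\err(h;\cD')\le1/8\bigr]\ge q:=e^{-\eps n}/2
\qquad\text{for every realizable }\cD'.
\end{equation}

Given targets $\alpha',\beta'\in(0,1)$, choose an odd $s$ with $0.8^s\le\alpha'/4$.
Let $\cD$ be arbitrary, and fix $h^*\in\cH$ with
$\err(h^*)\le\inf_{h\in\cH}\err(h)+\alpha'/4$. Draw $h_1,\dots,h_s$ independently
from $Q$, and put
\[
v_t(x)=2^{\#\{i\le t\,:\,h_i(x)\ne h^*(x)\}},\qquad V_t=\E_{x\sim\cD_\cX}v_t(x).
\]
Given $h_1,\dots,h_{t-1}$, apply~\eqref{eq:weak} to the distribution that is labeled
by $h^*$ and whose marginal has density $v_{t-1}/V_{t-1}$ with respect to $\cD_\cX$.
The error of $h_t$ on it is $V_t/V_{t-1}-1$, so $V_t\le\frac98V_{t-1}$ with
conditional probability at least $q$. Hence $V_s\le(9/8)^s$ with probability at
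least $q^s$. The majority vote $g$ of $h_1,\dots,h_s$ differs from $h^*$ only where
$v_s\ge2^{s/2}$. In that case, therefore,
\[
\dis(g,h^*)\le(9/8)^s\,2^{-s/2}\le0.8^s\le\alpha'/4.
\]

Let $\cG$ consist of $\lceil q^{-s}\ln(2/\beta')\rceil$ independent copies of $g$.
It is drawn without any data or knowledge of $\cD$. With probability at least
$1-\beta'/2$, it has a member of excess error at most $\alpha'/2$. By
Lemma~\ref{lem:select}, $\EM_{0.1}(\cG,\cdot)$ is $(0.1,0)$-DP. For a large enough
sample size, independent of $\cD$, it loses at most a further $\alpha'/2$ except
with probability $\beta'/2$. So item~1 holds. \qed

\end{document}
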